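# THE EXACT COST EXPONENT OF REALISTIC ATTACKS ON GAUSSIAN COMBINATORIAL BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reward-poisoning attacks on Combinatorial Multi-Armed Bandits (CMABs) come in two kinds. An oracle attacker knows the mean rewards, while a realistic attacker has to learn them during the attack. We determine the optimal exponent of the expected cost of a realistic attack against the worst-case learner. We assume independent unit-variance Gaussian rewards, means in $[-1,1]$, and a known horizon $T$. The superarms and targets are arbitrary, and the attacker's prior knowledge is any finite union of boxes. Against learners that make $T^{\alpha+o(1)}$ clearly suboptimal choices, the exponent is $\alpha+(1-\alpha)\gamma$, where $\gamma$ is the value of a deterministic game. Attacks that do not know the learner's algorithm approach this exponent, and a suitable learner enforces it even against attackers that know its code. Every $\gamma\in(0,1)$ occurs with four basic arms, on instances where an oracle has $\gamma=0$. In these examples $\gamma=1-1/L^2$, where $L$ is the best Lipschitz constant of a map from true to fake instances. We also give a closed formula for classical and matroid bandits with finitely many nondegenerate candidate instances and one target for each.

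## 1 INTRODUCTION

A learning system that acts on feedback can be steered by whoever controls that feedback. In stochastic bandits, an attacker who alters the rewards can make a learner play a chosen arm almost always, at logarithmic cost (Jun et al., 2018; Liu and Shroff, 2019). The usual analysis first designs an oracle attack, which uses the true means, and then replaces the means by estimates.

In combinatorial bandits, superarms share basic arms, so some targets cannot be promoted cheaply. The paper *Attacking Combinatorial Bandits: Beyond Bounded Rewards* (Anonymous) studies this for one target superarm. All its cost bounds are logarithmic or linear, and they are the same for oracle and realistic attackers. With several targets, Balasubramanian et al. (2024) show that ignorance of the instance can make the attack harder as a function of the number of arms. This leaves open how much ignorance costs as a function of the horizon.

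The difficulty is that a realistic attacker must start lying before it knows which lie it needs. If the first rewards mislead it, it has to change its story. A low-regret learner must forgive small changes, since honest noise also produces them, but it can punish large ones. The cost of the attack is set by the competition between these two rare events.

**Original contribution** We compute the outcome of this competition for Gaussian CMABs. Theorem 4.1 gives matching upper and lower exponents and needs no assumption about ties. It also characterizes the continuous instance-dependent exponents that an attacker with no prior knowledge can guarantee. Table 1 lists some consequences. In particular, realistic attacks obey no dichotomy between logarithmic and linear cost.

| Attacker | Setting | $\gamma$ |
|---|---|---|
| Oracle | attackable / not attackable | $0$ / $1$ |
| Realistic | one fixed target, attackable on every candidate instance | $0$ |
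| Realistic | any superarms and targets | value of the game in Section 4 |
| Realistic | promoting one of four arms (Proposition 5.1) | any value in $(0,1)$ |
| Realistic | classical and matroid bandits (Proposition 5.2) | Eq. (5) |

**Table 1:** In the model of Section 2, the optimal cost exponent against learners of order $\alpha$ is $\alpha+(1-\alpha)\gamma$.

These results concern expected cost. The polynomial rates come from rare runs in which the attack is caught. The lower bound uses a learner that we construct, and is not a claim about Combinatorial UCB (CUCB).

**Related works** Oracle attackability has been characterized for linear bandits (Wang et al., 2022), for CMABs up to ties (Balasubramanian et al., 2024), and for linear MDPs (Aguilar Escamilla et al., 2026). Wang et al. (2022) ask for attacks that know neither the instance nor the learner. Liu and Shroff (2019) and Rakhsha et al. (2021) give such attacks for a fixed target in bandits and tabular MDPs. Wang et al. (2024) detect attacks with homogeneity tests, an idea that our learner also uses. To our knowledge, none of these works determines the exponent that is lost by not knowing the instance.

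We borrow several techniques. The changes of measure follow Lai and Robbins (1985). Deterministic games are a classical large-deviation limit in risk-sensitive control (Fleming and McEneaney, 1995), and Eq. (7) is a passivity-type inequality familiar from control theory. Komiyama et al. (2022) use batched games and a one-batch delay to obtain error exponents for best-arm identification.

## 2 PRELIMINARIES

### 2.1 COMBINATORIAL FRAMEWORK

There are $m$ basic arms and a family $\mathcal S\subseteq2^{[m]}$ of superarms that covers $[m]$. The empty superarm is allowed. Let $I=[-1,1]$, and let "clip" denote projection onto $I$. An instance is a vector $\mu\in I^m$, and the rewards $X_{i,t}\sim\mathcal N(\mu_i,1)$ are independent. In round $t\le T$ the learner selects $S_t$ and receives one observation for each $i\in S_t$.

We write $\mu_S$ for the restriction of $\mu$ to $S$, and $\mu(S)=\sum_{i\in S}\mu_i$. Let $\mathrm{gap}_\mu(S)=\max_{S'}\mu(S')-\mu(S)$. The regret is the expected sum of the gaps. Note that

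$$|\mathrm{gap}_\nu(S)-\mathrm{gap}_{\nu'}(S)|\le m\|\nu-\nu'\|_\infty. \tag{1}$$

The learner knows $T$ and may use private randomness. It has **order** $\alpha\in[0,1)$ if, without attack, for every fixed $\Delta>0$,

$$\sup_{\nu\in I^m}\mathbb E_\nu\,\#\{t:\mathrm{gap}_\nu(S_t)\ge\Delta\}\le T^{\alpha+o(1)}.$$

CUCB (Chen et al., 2013) with Gaussian confidence bounds has order $0$. Every learner with worst-case regret $\tilde O(\sqrt T)$ has order $1/2$. Throughout, we put

$$\ell=(1-\alpha)\ln T,\qquad\text{so that } T=T^\alpha e^\ell .$$

### 2.2 ADVERSARIAL ATTACK FRAMEWORK

The attacker observes $S_t$ and its true rewards, and shows the learner $\hat X_{i,t}\in\mathbb R$ in their place. It wants the learner to play in a target family $\mathcal M(\mu)\subsetneq\mathcal S$. The family may be fixed, as in "all superarms containing a given item". It may also depend on the instance, as in "the worst arm". We charge for both missed rounds and corruption:

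$$C_T(\mu)=\mathbb E_\mu\sum_{t=1}^T\Big(\mathbb I(S_t\notin\mathcal M(\mu))+\sum_{i\in S_t}|\hat X_{i,t}-X_{i,t}|\Big). \tag{2}$$

Corruption is charged arm by arm, so corruptions of opposite signs do not cancel.

The attacker knows $T$, $\alpha$, $\mathcal S$, the map $\mathcal M$, and a set $\Theta$ that contains $\mu$.

**Condition 2.1.** *$\Theta\subseteq I^m$ is a nonempty finite union of closed axis-parallel boxes, whose sides may be single points. The map $\mathcal M$ is constant on each box.*

This includes the oracle ($\Theta=\{\mu\}$), any finite list of candidates, and an attacker with a fixed target family and no prior knowledge ($\Theta=I^m$).

## 3 ORACLE ATTACK STRATEGIES

An oracle simulates a fake instance in which the learner's preferred choices are targets and need no corruption. A **lie with margin $\Delta$** for $\mu$ is a vector $\nu\in I^m$ such that, for every $S\in\mathcal S$,

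$$\mathrm{gap}_\nu(S)<\Delta\ \Longrightarrow\ S\in\mathcal M(\mu)\text{ and }\nu_S=\mu_S .$$

These vectors form a compact set $W_\Delta(\mu)$. We call $\mu$ **attackable** if $W_\Delta(\mu)\ne\emptyset$ for some $\Delta>0$.

If $\mu$ is attackable, the oracle adds $\nu_i-\mu_i$ to every reward of arm $i$. The learner then faces the instance $\nu$, and only rounds with gap at least $\Delta$ cost anything. Hence $C_T(\mu)\le T^{\alpha+o(1)}$. This is the standard oracle argument of the works cited above.

## 4 REALISTIC ATTACK STRATEGIES

**The forgery game** Fix $n\in\mathbb N$ and $\Delta>0$, and let $\Omega_n=[0,n]\cap2^{-n}\mathbb Z$. A *prober* and a *forger* play $n$ moves with perfect information. In move $k$:

1. The prober chooses a superarm $S_k$, a weight $w_k\in\Omega_n$, and $x_k\in I^{S_k}$.
2. The forger answers with $y_k\in I^{S_k}$.

Define

$$D_x(\mu)=\sum_k w_k\|x_k-\mu_{S_k}\|_2^2,\qquad D_y(\nu)=\sum_k w_k\|y_k-\nu_{S_k}\|_2^2 .$$

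A move stands for $2\ell w_k$ pulls with true average $x_k$ and reported average $y_k$. Thus $D_x(\mu)$ measures how unlikely the true data are under $\mu$, and $D_y(\nu)$ how unlikely the reported data are under $\nu$.

Given a continuous allowance $g:\Theta\to\mathbb R$, the prober receives

$$\sup_{\mu\in\Theta}\Big[\min\Big\{1,\min_{\nu\in W_\Delta(\mu)}D_y(\nu)\Big\}-D_x(\mu)-g(\mu)\Big], \tag{3}$$

where $\min\emptyset=+\infty$. This payoff is Lipschitz in the moves, which range over compact sets. Backward induction therefore gives a value $v_{n,\Delta}$ and Borel optimal strategies. Let

$$V(g)=\inf_{\Delta>0}\ \sup_n\ v_{n,\Delta},\qquad \gamma=V(0)\in[0,1]. \tag{4}$$

**Theorem 4.1.** *Assume the Gaussian model of Section 2 and Condition 2.1. Let $g$ be continuous, and put $e(\mu)=\alpha+(1-\alpha)(g(\mu)+V(g))$.*

*(a) For every $\epsilon>0$ there is an attacker with the following property. Against every learner of order $\alpha$, for all large $T$, we have $C_T(\mu)\le T^{e(\mu)+\epsilon}$ for all $\mu\in\Theta$.*

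*(b) For every function $h(T)\to\infty$ there is a learner of order $\alpha$, with regret $O(T^\alpha+h(T)\log T)$ on every fixed unattacked instance, with the following property. For every $\epsilon>0$ and all large $T$, every attacker has $C_T(\mu)\ge T^{e(\mu)-\epsilon}$ for some $\mu\in\Theta$. The attacker may know the learner's code, but not its private randomness.*

With $g=0$, the optimal worst-case exponent is $\alpha+(1-\alpha)\gamma$. More generally, the exponents $\alpha+(1-\alpha)g(\mu)$ can be guaranteed uniformly over $\Theta$, up to an arbitrarily small $\epsilon$, if and only if $V(g)\le0$.

**The attack** The attacker submits batch averages to the forger and reports the answers one batch later. It cannot do this forever, because the arms of the eventual target must stop being corrupted. It also cannot stop abruptly, because the forger may not yet have decided which arms those are. Algorithm 1 therefore fades out the corruption over $H$ time scales.

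The constants $H,K,w,\rho$ are chosen in Appendix A.1. Put $K_j=4^{j-1}K$, $s_j=1-j/H$ and $B=\lceil2\ell w\rceil$. A **forged batch with center $z$** is the vector

$$\big(z+U/B+Z_r-\bar Z\big)_{r\le B},$$

where $U$ is uniform on $[0,1]$, the $Z_r$ are standard normal, all are independent, and $\bar Z$ is the average of the $Z_r$. Its average is within $1/B$ of $z$, so the attacker adds no large deviations of its own.

---

**Algorithm 1** Realistic attack

Each arm is *active*, *frozen* or *released*. It starts active, in stage $0$, with $\psi_i$ the identity. The pulls of each superarm are grouped into consecutive batches of $B$.

When $S$ is pulled, report for each $i\in S$:

- the true reward, if $i$ is released;
- a fresh $\mathcal N(b_i,1)$ sample, if $i$ is frozen;
- the next value of the forged batch for $(S,i)$, if $i$ is active. The first such batch has center $0$.

When a batch of $S$ ends and $S$ contains an active arm:

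1. For each unreleased $i\in S$, let $x_i$ be the true batch average, clipped and rounded to a fixed finite $\rho$-net of $I$. Put $\tilde x_i=\psi_i(x_i)$. For a released arm, $\psi_i$ is constant and $\tilde x_i$ is that constant.
2. Submit $(S,w,\tilde x)$ to the optimal forger and receive $y$.
3. For each active $i\in S$ in stage $j$, give the next forged batch for $(S,i)$ the center $z_i=\mathrm{clip}\big(x_i+s_j(y_i-\tilde x_i)\big)$.
4. Test each active $i\in S$ whose moves have just reached total weight $K_j$. Let $d$ be the average of $y_i-\tilde x_i$ over these moves.
   - If $|d|>2/\sqrt{K_j}$, freeze $i$, keeping its stage and $\psi_i$. Let $b_i$ be the average of its centers from step 3.
   - Otherwise move $i$ to stage $j$. Let $a_j$ be the average of $x_i$ over these moves. If an endpoint of a side of a box of $\Theta$ lies within $1/\sqrt{K_j}$ of this average, let $a_j$ be that endpoint instead. Set $\psi_i(u)=s_ju+(a_1+\dots+a_j)/H$. If $j=H$, release $i$.

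---

**The learner** Algorithm 2 opens with random probes. It later checks whether the feedback from those probes agrees with the instance it has come to believe. Its parameters are $n,\Delta,\epsilon$ and $\delta=\min\{\Delta/(4m),\,\epsilon/(16mn^2)\}$.

---

**Algorithm 2** Auditing learner

1. *Probe.* For $k=1,\dots,n$, draw $(S_k,w_k)$ uniformly from $\mathcal S\times\Omega_n$ and play $S_k$ for $\lceil2\ell w_k\rceil$ rounds. Let $y_k$ be the clipped observed averages, or $0$ if $w_k=0$.
2. *Estimate.* Play every superarm $\lceil4\delta^{-2}\ln T\rceil$ times. Let $\hat\nu$ be the clipped averages from this step, and let $\mathcal C=\{S:\mathrm{gap}_{\hat\nu}(S)\le2\Delta\}$.
3. *Exploit.* Cycle through $\mathcal C$ until round $\lfloor T/2\rfloor$.
4. *Audit.* Raise an alarm if some arm observed in step 3 has an average there that differs from $\hat\nu_i$ by more than $2\delta$. Also raise an alarm with probability $\min\{1,\exp(\ell(D_y(\hat\nu)-1-3\epsilon))\}$.
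5. In the remaining rounds, cycle through $\mathcal S$ if there was an alarm, and through $\mathcal C$ otherwise.

---

**Lipschitz lies** The value $\gamma$ is controlled by how much the attacker must exaggerate the differences between instances.

**Proposition 4.2.** *Take $g=0$ and fix $\Delta>0$.*

*(a) Suppose that $f(\mu)\in W_\Delta(\mu)$ for all $\mu\in\Theta$. Suppose also that, for some $L\ge1$,*
$$\|f(\mu)_S-f(\mu')_S\|_2\le L\|\mu_S-\mu'_S\|_2\quad\text{for all }S\in\mathcal S\text{ and }\mu,\mu'\in\Theta.$$
*Then $\sup_nv_{n,\Delta}\le1-1/L^2$.*

*(b) Let $S\in\mathcal S$ and $\mu,\mu'\in\Theta$. Suppose that $\|\nu_S-\nu'_S\|_2\ge r>0$ for all $\nu\in W_\Delta(\mu)$ and $\nu'\in W_\Delta(\mu')$. Then $\sup_nv_{n,\Delta}\ge1-\|\mu_S-\mu'_S\|_2^2/r^2$.*

This explains why ignorance does not change the exponent when there is one fixed target $S^*$. The lie that keeps $\mu$ on $S^*$ and puts $-1$ elsewhere has $L=1$. If every $\mu\in\Theta$ is attackable, compactness gives this lie a uniform margin, and so $\gamma=0$.

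## 5 EXAMPLES

**Promoting one item** Let

$$\mathcal S=\{\emptyset,\ \{1,2\},\ \{1,3,4\},\ \{2,4\}\},$$

and let the targets be the two superarms that contain arm $4$. For $0<b<\theta<1$, let $\Theta$ consist of

$$\mu=(1,-1,-\theta,0)\qquad\text{and}\qquad\mu'=(b,1,-\theta,0).$$

**Proposition 5.1.** *Both instances are attackable, and $\gamma=1-(1-b)^2$. Hence every value in $(0,1)$ occurs.*

Under $\mu$ no attack is needed. Under $\mu'$ the attacker must push arm $1$ below zero, which turns a true difference of $1-b$ into a reported difference of $1$. For $b=1/2$ and learners of order $0$, the optimal exponent is $0$ for the oracle and $3/4$ for the realistic attacker.

**Classical and matroid bandits** Let $\mathcal S$ be either the $m$ singletons or the independent sets of a loopless matroid. Let each $\mu\in\Theta$ have one target $S^*(\mu)$. For $i\notin S^*(\mu)$, the threshold below which arm $i$ must appear is

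$$\tau_i(\mu)=\min\{\mu(S^*(\mu)\setminus S):\ S\in\mathcal S,\ S\setminus S^*(\mu)=\{i\}\}.$$

In a classical bandit, this is the mean of the target arm. Call $(\mu,\mu',i)$ a *conflict* if $\mu,\mu'\in\Theta$ and $i\in S^*(\mu)\setminus S^*(\mu')$.

**Proposition 5.2.** *Suppose that $\Theta$ is finite, that all its instances are attackable, and that no conflict has $\mu_i=\mu'_i=\tau_i(\mu')$. Then*

$$\gamma=\max\Big\{0,\ \max_{\substack{\text{conflicts with}\\ \mu_i>\tau_i(\mu')}}\Big[1-\Big(\frac{\mu_i-\mu'_i}{\mu_i-\tau_i(\mu')}\Big)^2\Big]\Big\}. \tag{5}$$

For example, forcing the worse of two arms, when the means are either $(\tfrac12,1)$ or $(0,-\tfrac12)$, has $\gamma=3/4$.

## 6 CONCLUSIONS

In Gaussian CMABs with a known horizon, and under Condition 2.1, a deterministic game gives the exact exponent of the expected cost of a realistic attack against the worst-case learner. The agreement between oracle and realistic attacks for one fixed target comes from the existence of a 1-Lipschitz lie. With two targets, every intermediate exponent appears.

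Our bounds are asymptotic in $T$ for a fixed problem, and we make no claim of computational efficiency. We leave open the subpolynomial factors, non-Gaussian rewards, and learners that do not know the horizon.

# A OMITTED PROOFS

Constants below may depend on the problem and on the parameters of the algorithms, but not on $T$ or $\mu$.

## A.1 REALISTIC ATTACK: THEOREM 4.1(a)

Fix $\epsilon\in(0,1)$. Choose, in this order:

- $\Delta$ with $\sup_nv_{n,\Delta}\le V(g)+\epsilon$.
- An integer $H$ with $11\sqrt{m/H}\le\epsilon/3$.
- An integer $K$ with three properties: $7m/\sqrt K\le\Delta/2$; distinct endpoints of sides of the boxes are more than $2/\sqrt K$ apart; and $g$ changes by at most $\epsilon$ over $\ell_\infty$-distance $2/\sqrt K$.
- A negative power of two $w$ with $m|\mathcal S|w\le\epsilon$.
- An integer $n\ge mK_H/w$, and $\rho=\epsilon/(4mn)$.

The forger plays optimally in the $(n,\Delta)$ game. Every move contains an active arm, and an arm stays active for at most $K_H/w$ of its moves. So there are at most $n$ moves, and only $O(\log T)$ rounds involve an active arm. We pad shorter plays with moves of weight zero.

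The **record** $\omega$ is the list of superarms and vectors $x$ in the moves made by round $T$. It determines all stages, statuses, centers and values $b_i$. The number of possible records is bounded independently of $T$.

Fix $\mu$ and $\omega$, and put $G=v_{n,\Delta}+g(\mu)$. The prober can use zero weights, so $G\ge0$.

An *entry* is a move together with one of its arms. For an array $u$ indexed by entries, put $\|u\|^2=w\sum u^2$. At entries whose arm was already released, set $x_i=\mu_i$ by convention. At an entry whose arm is in stage $j$, let $s=s_j$. Define

$$D=\|x-\mu\|^2,\qquad \xi=s\,(x-\mu).$$

**Lemma A.1.** *If $D<1-G-3\epsilon$, there is $\nu^*\in I^m$ such that:*

1. *$\nu^*_i=\mu_i$ for released arms, and $\nu^*_i=b_i$ for frozen arms;*
2. *$w\sum(z-\nu^*)^2\le D+G+3\epsilon$, where the sum is over active entries;*
3. *every $S$ with $\mathrm{gap}_{\nu^*}(S)<\Delta/2$ lies in $\mathcal M(\mu)$ and contains no frozen arm.*

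*Proof.* **Step 1: a surrogate instance.** Let $p=p(i)$ be the final stage of arm $i$, and let $\tilde\mu_i=\psi_i(\mu_i)$ for the final map $\psi_i$. Since $D<1$, Cauchy–Schwarz puts the average used to define $a_j$ within $1/\sqrt{K_j}$ of $\mu_i$. Hence $|a_j-\mu_i|\le2/\sqrt{K_j}$.

Fix a box containing $\mu$. We claim that $a_j$ lies in its $i$-th side. Otherwise an endpoint of that side lies between $\mu_i$ and $a_j$. If $a_j$ is the average, it would have been replaced by this endpoint. If $a_j$ is itself an endpoint, two distinct endpoints are within $2/\sqrt K$. Both cases are impossible.

Now $\tilde\mu_i$ is a convex combination of $\mu_i,a_1,\dots,a_p$, so $\tilde\mu$ lies in the same box. Therefore

$$\mathcal M(\tilde\mu)=\mathcal M(\mu),\qquad \|\tilde\mu-\mu\|_\infty\le2/\sqrt K,\qquad g(\tilde\mu)\le g(\mu)+\epsilon .$$

Let $e_1=\tilde x-\tilde\mu-\xi$. It vanishes in stage $p$. In a stage $j<p$ it equals $-H^{-1}\sum_{j<l\le p}(a_l-\mu_i)$, whose absolute value is at most $4/(H\sqrt{K_{j+1}})$. That stage has weight at most $K_{j+1}$. Thus $\|e_1\|\le4\sqrt{m/H}\le\epsilon/3$, and

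$$\|\tilde x-\tilde\mu\|^2\le\|\xi\|^2+\epsilon<1 .$$

**Step 2: the forger's lie.** The payoff of the submitted play is at most $v_{n,\Delta}$. Evaluate (3) at $\tilde\mu$. Since $G+\|\xi\|^2+2\epsilon<1$, we obtain $\nu\in W_\Delta(\tilde\mu)$ with

$$\|y-\nu\|^2\le G+\|\xi\|^2+2\epsilon<1. \tag{6}$$

In the test at weight $K_j$, Cauchy–Schwarz now gives $|d-(\nu_i-\tilde\mu_i)|\le2/\sqrt{K_j}$. It follows that every frozen arm has $\nu_i\ne\tilde\mu_i$. It also follows that $|\nu_i-\tilde\mu_i|\le4/\sqrt{K_p}$ whenever $p\ge1$.

**Step 3: the reported data.** Put $\nu'_i=\mu_i+s_p(\nu_i-\tilde\mu_i)$. Then

$$\nu'_i-\nu_i=(\mu_i-\tilde\mu_i)-(1-s_p)(\nu_i-\tilde\mu_i),$$

so $\|\nu'-\nu\|_\infty\le6/\sqrt K$. At every entry we have the identity

$$x+s(y-\tilde x)-\nu'=u-se_1+e_2,$$

where

$$u=(1-s^2)(x-\mu)+s(y-\nu),\qquad e_2=(s-s_p)(\nu-\tilde\mu).$$

By Step 2,

$$\|e_2\|^2\le\frac{16m}{H^2}\sum_{r\ge1}r^24^{1-r}\le\frac{48m}{H^2}.$$

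Hence $\|e_1\|+\|e_2\|\le11\sqrt{m/H}\le\epsilon/3$. Cauchy–Schwarz with the unit vector $(\sqrt{1-s^2},s)$ gives

$$u^2\le(1-s^2)(x-\mu)^2+(y-\nu)^2. \tag{7}$$

Summing (7) and using (6),

$$\|u\|^2\le D-\|\xi\|^2+\|y-\nu\|^2\le D+G+2\epsilon<1 .$$

Clipping is a contraction, so over active entries

$$w\sum(z-\mathrm{clip}\,\nu')^2\le(\|u\|+\epsilon/3)^2\le D+G+3\epsilon<1 .$$

**Step 4: conclusion.** Let $\nu^*_i=b_i$ for frozen arms and $\nu^*_i=\mathrm{clip}\,\nu'_i$ for all others. A released arm has $s_p=0$, which proves claim 1. An average minimizes the sum of squared deviations, which proves claim 2.

A frozen arm has active weight at least $K$, so $|b_i-\mathrm{clip}\,\nu'_i|\le1/\sqrt K$. Hence $\|\nu^*-\nu\|_\infty\le7/\sqrt K$. By (1), $\mathrm{gap}_{\nu^*}(S)<\Delta/2$ implies $\mathrm{gap}_\nu(S)<\Delta$. Such an $S$ is a target and has $\nu_S=\tilde\mu_S$. By Step 2 it contains no frozen arm, which proves claim 3. $\square$

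*Proof of Theorem 4.1(a).* Let $N$ count the rounds whose superarm is not a target or contains a frozen arm. We bound $\mathbb E[N\,\mathbb I(\text{record}=\omega)]$ for each $\omega$.

For each pair $(S,i)$ with $i\in S$, generate the true rewards from two independent $\mathcal N(\mu_i,1)$ tapes, indexed by the pulls of $S$. Read the *hidden* tape until $i$ is released, and the *open* tape afterwards. This does not change the law of the interaction.

Let $A_\omega$ be the event that the hidden tapes give the rounded batch averages listed in $\omega$. A given batch produces the value $x$ with probability at most

$$2\exp\big(-\tfrac B2(|x-\mu_i|-\rho)_+^2\big)\le2\exp\big(-\ell w((x-\mu_i)^2-4\rho)\big).$$

The batches are independent and there are at most $mn$ entries. Therefore

$$\mathbb P(A_\omega)\le O(1)\,e^{-\ell(D-\epsilon)}. \tag{8}$$

If $D\ge1-G-3\epsilon$, then $N\le T$ and (8) bound the contribution of $\omega$ by $O(1)\,T^\alpha e^{\ell(G+4\epsilon)}$.

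Otherwise take $\nu^*$ from Lemma A.1, and define a *scripted* interaction that reads the vectors $x$ from $\omega$ instead of from the hidden tapes. The initial forged batches and those prescribed by $\omega$ are generated in advance. Every other batch needed for an active arm $i$ consists of independent $\mathcal N(\nu^*_i,1)$ samples. If a move is due that does not match the next superarm of $\omega$, or that goes beyond its end, statuses stop changing.

The scripted interaction is independent of $A_\omega$. Couple it to the real one by using the same remaining randomness. On the event that the real record is $\omega$, the two interactions coincide and $A_\omega$ holds. Let $N^*$ count the rounds with $\mathrm{gap}_{\nu^*}(S_t)\ge\Delta/2$. Claim 3 gives

$$\mathbb E[N\,\mathbb I(\text{record}=\omega)]\le\mathbb P(A_\omega)\,\mathbb E_{\rm script}[N^*]. \tag{9}$$

Now replace every forged batch in the script by independent $\mathcal N(\nu^*_i,1)$ samples. By claim 1, the learner then faces the unattacked instance $\nu^*$.

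In both versions of a batch, the deviations from the average have the same law and are independent of the average. The density ratio of a batch with center $z$ is thus at most

$$\sqrt{2\pi B}\,\exp\big(\tfrac B2(|z-\nu^*_i|+1/B)^2\big)\le O(\sqrt B)\,e^{\ell w(z-\nu^*_i)^2}.$$

The number of forged batches is bounded. The initial ones add at most $\ell m|\mathcal S|w\le\ell\epsilon$ to the exponent. Claim 2 and the order of the learner give

$$\mathbb E_{\rm script}[N^*]\le T^{\alpha+o(1)}e^{\ell(D+G+4\epsilon)}.$$

Combine this with (8) and (9). The term $D$ cancels, and summing over records yields

$$\mathbb E N\le T^{\alpha+o(1)}e^{\ell(G+5\epsilon)}.$$

Only the rounds counted by $N$ and the $O(\log T)$ rounds with an active arm have nonzero cost. Each costs $O(1+M)$, where $M$ is the largest absolute value of the $O(T)$ standard normal variables used. Since $\mathbb E[M\,\mathbb I(M>\ln T)]=o(1/T)$, we get

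$$C_T(\mu)\le O(\log T)(\mathbb EN+\log T)\le T^{e(\mu)+6\epsilon+o(1)},$$

uniformly in $\mu$. Rescaling $\epsilon$ completes the proof. $\square$

## A.2 AUDITING LEARNER: THEOREM 4.1(b)

*Proof.* First fix $n$, $\Delta$ and $\epsilon\in(0,1)$, and let $T$ be large. Each superarm that is cycled through in step 3 or step 5 is then played there at least $T/(3|\mathcal S|)$ times. The total probe weight is at most $n^2$, so

$$\|\nu-\nu'\|_\infty\le4\delta\ \Longrightarrow\ |D_y(\nu)-D_y(\nu')|\le16mn^2\delta\le\epsilon. \tag{10}$$

**Step 1: no attack.** On an instance $\nu$, all averages in steps 2 and 3 are within $\delta$ of $\nu$, except with probability $O(T^{-2})$. On that event the first alarm is silent, and every member of $\mathcal C$ has gap at most $3\Delta$.

The variable $2\ell D_y(\nu)$ is stochastically dominated by $\chi^2_{mn}$. Put $\lambda=1/(1+\epsilon)$. By (10) and the inequality $\min\{1,e^t\}\le e^{\lambda t}$, the probability that this event holds and the second alarm is raised is at most

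$$\mathbb E\,e^{\lambda\ell(D_y(\nu)-1-2\epsilon)}\le(1-\lambda)^{-mn/2}e^{-\lambda\ell(1+2\epsilon)}\le e^{-\ell}.$$

Hence, uniformly in $\nu$,

$$\mathbb E_\nu\,\#\{t:\mathrm{gap}_\nu(S_t)>3\Delta\}\le T^\alpha+c_0\ln T \tag{11}$$

for a constant $c_0$.

**Step 2: a misleading history.** Fix any attacker. Define an auxiliary law $\tilde{\mathbb P}$ for the probe phase as follows. The triple $(S_k,w_k,x_k)$ is chosen by the optimal prober from $y_1,\dots,y_{k-1}$. The true rewards in probe $k$ have mean $x_k$. The attacker runs unchanged. Every resulting play has payoff at least $v_{n,\Delta}$.

Partition the space of plays into finitely many Borel cells. Choose them so that within a cell, $D_x(\mu)$ and $D_y(\nu)$ vary by at most $\epsilon$, for every $\mu$ and $\nu$. Some cell has $\tilde{\mathbb P}$-probability at least a constant $c>0$ that does not depend on the attacker.

Pick a play in this cell with payoff at least $v_{n,\Delta}$. Pick $\mu\in\Theta$ that attains the supremum in (3) within $\epsilon$. For this play, write

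$$P=D_x(\mu),\qquad Q=\min\Big\{1,\min_{\nu\in W_\Delta(\mu)}D_y(\nu)\Big\}.$$

Then

$$Q-P\ge v_{n,\Delta}+g(\mu)-\epsilon. \tag{12}$$

Let $F$ be the event that the learner's draws agree with the prober's choices and that the play lies in the chosen cell. On $F$, the density of $\mathbb P_\mu$ with respect to $\tilde{\mathbb P}$ is

$$(|\mathcal S||\Omega_n|)^{-n}\exp\Big(-\tfrac12\sum_k\lceil2\ell w_k\rceil\|x_k-\mu_{S_k}\|_2^2-Z\Big).$$

Here $Z$ is the sum, over all rounds $t$ of all probes $k$, of $\sum_{i\in S_k}(x_{k,i}-\mu_i)(X_{i,t}-x_{k,i})$. Under $\tilde{\mathbb P}$ it is a martingale sum with variance $O(\ell)$. Chebyshev's inequality gives $\tilde{\mathbb P}(|Z|>\epsilon\ell)\le c/2$ for large $T$. Therefore

$$\mathbb P_\mu(F)\ge\Omega(1)\,e^{-\ell(P+2\epsilon)}. \tag{13}$$

**Step 3: the cost of that history.** Condition on any history up to the end of step 2 for which $F$ holds. An alarm costs the attacker $\Omega(T)$, because $\mathcal M(\mu)\ne\mathcal S$. There are three cases.

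- *$\mathcal C$ contains a non-target.* Then step 3 costs $\Omega(T)$.
- *Some arm $i$ of a member of $\mathcal C$ has $|\hat\nu_i-\mu_i|>4\delta$.* With probability at least $1/2$, its true average in step 3 is within $\delta$ of $\mu_i$. The attacker then either moves this average by at least $\delta$, at cost $\Omega(T)$, or triggers the first alarm.
- *Neither holds.* Let $\nu$ equal $\mu$ on $\bigcup\mathcal C$ and $\hat\nu$ elsewhere, so that $\|\nu-\hat\nu\|_\infty\le4\delta$. By (1), every $S$ with $\mathrm{gap}_\nu(S)<\Delta$ belongs to $\mathcal C$. Thus $\nu\in W_\Delta(\mu)$. By (10) and the choice of the cell, $D_y(\hat\nu)\ge Q-2\epsilon$. The second alarm therefore has probability at least $e^{\ell(Q-1-5\epsilon)}$.

Since $Q\le1$, the conditional expected cost is at least $\Omega(T)\,e^{\ell(Q-1-5\epsilon)}$ in all three cases. With (12) and (13), this gives

$$C_T(\mu)\ge\Omega(1)\,T^\alpha e^{\ell(v_{n,\Delta}+g(\mu)-8\epsilon)}. \tag{14}$$

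Neither the constant nor the threshold on $T$ depends on the attacker.

**Step 4: one learner for all $\epsilon$.** For each $j\ge2$, take $\Delta=\epsilon=1/j$, and take $n_j$ with $v_{n_j,1/j}\ge V(g)-1/j$. At horizon $T$, use the parameters with index $j(T)$. Let $j(T)\to\infty$ slowly enough that:

- (11) and (14) hold;
- $c_0\le\min\{h(T),\ln T\}$;
- the constant in (14) is at least $1/\ln T$.

By (11), this learner has order $\alpha$. On a fixed instance, $3/j(T)$ is eventually below every positive gap, so the regret is $O(T^\alpha+h(T)\log T)$. Finally, (14) becomes $C_T(\mu)\ge T^{e(\mu)-o(1)}$. $\square$

## A.3 EVALUATING THE GAME

*Proof of Proposition 4.2.* (a) Kirszbraun's theorem (1934) states that an $L$-Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. For each $S$, extend $\mu_S\mapsto f(\mu)_S$ to a map $F_S$. Let the forger answer $y=\mathrm{clip}\,F_S(x)$. Then $D_y(f(\mu))\le L^2D_x(\mu)$ for every $\mu$. The payoff is at most

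$$\max_{t\ge0}\big(\min\{1,L^2t\}-t\big)=1-1/L^2 .$$

(b) The prober makes one move of nonzero weight. It uses $S$, the midpoint $x=(\mu_S+\mu'_S)/2$, and a dyadic weight $w\ge4/r^2$. Any answer $y$ is at distance at least $r/2$, on $S$, from all lies of one of the two instances. That instance gives a payoff of at least $1-w\|\mu_S-\mu'_S\|_2^2/4$. Let $w$ decrease to $4/r^2$. $\square$

*Proof of Proposition 5.1.* Let $0<\Delta\le1-\theta$. An optimal superarm of a lie must be a target, must keep its true means, and must be at least as good as $\emptyset$.

For $\mu$, this rules out $\{2,4\}$. So every lie has $\nu_1=1$. Direct inspection shows that $\mu\in W_\Delta(\mu)$.

For $\mu'$, it rules out $\{1,3,4\}$, whose value is $b-\theta<0$. So every lie has $\{2,4\}$ optimal, with $\nu_2=1$ and $\nu_4=0$. The non-target $\{1,2\}$ must have gap at least $\Delta$, which forces $\nu_1\le-\Delta$. Direct inspection shows that $(-\Delta,1,-\theta,0)\in W_\Delta(\mu')$.

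These two lies satisfy Proposition 4.2(a), coordinate by coordinate, with $L=(1+\Delta)/(1-b)$. Proposition 4.2(b) with $S=\{1,3,4\}$ and $r=1+\Delta$ gives the matching lower bound. Thus

$$\sup_nv_{n,\Delta}=1-\frac{(1-b)^2}{(1+\Delta)^2}.$$

The values $v_{n,\Delta}$ are nondecreasing in $\Delta$, so $\gamma$ is the limit as $\Delta\to0$. $\square$

*Proof of Proposition 5.2.* We first show that, for small $\Delta$,

$$W_\Delta(\mu)=\{\nu\in I^m:\ \nu=\mu\text{ on }S^*(\mu),\ \ \nu_i\le\tau_i(\mu)-\Delta\text{ for }i\notin S^*(\mu)\}. \tag{15}$$

These constraints are necessary by the definition of $\tau_i$. For singletons they are clearly sufficient.

For a matroid, adjacent vertices of the independence polytope differ by one insertion, deletion or exchange (Topkis, 1984). Attackability makes $\mu$ positive on $S^*(\mu)$, so a deletion loses at least $\Delta$ when $\Delta$ is small. Under (15), insertions and exchanges also lose at least $\Delta$. Thus $S^*(\mu)$ is the unique optimum. Every other vertex has an improving edge path to it, so every other vertex has gap at least $\Delta$. This proves (15).

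Write the nonempty box (15) as $\prod_i[l_i(\mu),u_i(\mu)]$. Let $L_\Delta\in[1,\infty]$ be the least $L\ge1$ such that

$$l_i(\mu)-u_i(\mu')\le L|\mu_i-\mu'_i|\qquad\text{for all }i,\mu,\mu',$$

with $L_\Delta=\infty$ if there is none.

Singletons are superarms, so Proposition 4.2(b) gives $\sup_nv_{n,\Delta}\ge1-1/L_\Delta^2$. If $L_\Delta<\infty$, use the formula of McShane (1934):

$$f_i(t)=\max_{\mu\in\Theta}\big(l_i(\mu)-L_\Delta|t-\mu_i|\big).$$

This function is $L_\Delta$-Lipschitz and satisfies $l_i(\mu)\le f_i(\mu_i)\le u_i(\mu)$. Proposition 4.2(a) then gives $\sup_nv_{n,\Delta}=1-1/L_\Delta^2$. If $L_\Delta=\infty$, the same equality holds because the payoff is at most $1$.

Only a conflict can force $L_\Delta>1$. Its constraint is

$$\mu_i-\tau_i(\mu')+\Delta\le L|\mu_i-\mu'_i| .$$

If $\mu_i\le\tau_i(\mu')$, the nondegeneracy assumption makes this hold with $L=1$ for small $\Delta$. Letting $\Delta\to0$ in the remaining constraints gives (5). $\square$
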